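# Learning When Only the True Class Is Counted

Claude

*Autonomous unpublished manuscript*

## Abstract

Many classifiers learn by counting: a training instance is either skipped or added to a running sum kept for its true class, and nothing is recorded about the class it was confused with. Feature-focus index learning without edge dropping, multinomial naive Bayes, and the two-class perceptron all have this form. We ask what such learners can achieve when both the selection of instances and the use made of the counts are arbitrary, and we find a sharp threshold. With $K$ classes and data separable with margin $\gamma$, a counting learner can keep the true class in a list of $\lceil K/2\rceil$ classes with at most $2/\gamma^2$ mistakes. For any shorter list, and any sufficiently small constant margin, the best possible mistake bound on $n$ features is $(1/\gamma)^{\Theta(n)}$, the order attained by exhaustive search. In particular, with three classes, every counting learner makes exponentially many mistakes on some sequence on which the multiclass perceptron makes a bounded number. The hard sequences are separated by an index that connects each feature to at most one class.

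**Keywords:** index learning, many-class learning, online learning, mistake bounds, vector balancing

## 1. Introduction

A classification error involves two classes: the one that should have been chosen, and the *rival* that was chosen instead. The multiclass perceptron uses both, promoting the first and demoting the second. When classes number in the thousands, demotion is inconvenient, because it connects features to classes with which they have never occurred. Can a learner do without it?

The feature-focus (FF) algorithm of Madani, Connor, and Greiner (2009) suggests that it can. FF learns an *index*, a weighted mapping from features to classes. When the true class fails to win by a sufficient margin, each active feature increases its count for that class, and the weights are the resulting proportions. The other classes are weakened by normalization alone, regardless of how they were ranked (see their Section 4.4). Thus the rival affects *whether* an update is made, but not *what* the update is. In their experiments, FF matched or exceeded the accuracy of perceptrons and support vector machines on most data sets.

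We study everything that can be done under this restriction. A *counting learner* keeps, for each class, the sum of those instances of the class that it has chosen to count. It may choose by any rule, and it may turn the sums into predictions by any rule, at any computational cost. Its memory is a real matrix of the same size as the perceptron's. With two classes the restriction is harmless, since the true class identifies the rival. To measure what is lost with more classes, we use the online version of recall at rank $k$: the learner outputs $k$ classes, and errs if the true class is not among them.

Our contributions are as follows:

- We show that counting can rule out half of the classes and no more. A mistake bound independent of the number of features exists for every margin if and only if $k\ge K/2$ (Theorems 1 and 3).
- For fixed $K$ and $k<K/2$, we determine the optimal mistake bound at small margins and large $n$, up to a constant factor in the exponent. It is $(1/\gamma)^{\Theta(n)}$ (Theorem 1 and Lemma 4).
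- We give six separable instances on which FF itself, with or without edge dropping, errs forever (Lemma 5).

Section 2 reviews related work. Section 3 defines the setting and states the lower bound. Section 4 gives the matching algorithms and the example for FF. Section 5 explains the idea behind the lower bound, and Section 6 concludes. The appendices contain the full proof of the lower bound.

## 2. Related Work

The relevant literature concerns online multiclass learning, mistake-driven counting, restricted learners, and balancing games.

The multiclass perceptron makes at most $2/\gamma^2$ mistakes in our setting (Crammer and Singer, 2003). Mistake bounds are also known for a list perceptron (Moran et al., 2023) and for recent variants with multiplicative margins and asymmetric steps (Rachkovskij et al., 2026). All of these updates subtract the instance from one or more rivals. Our lower bound shows that, if the subtraction is removed, no change to the scoring rule or to the update condition can make up for it.

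For two classes, mistake-driven counting is well understood. The quasi-additive algorithms of Grove et al. (2001), which include the perceptron and versions of Winnow, predict from the difference of the two class sums. Littlestone (1995) studied naive Bayes trained on its own errors. For more classes, Madani et al. (2009) evaluate FF empirically and leave guarantees open. Their NP-hardness theorem concerns the computation of a best sparse index. We are not aware of earlier work that asks what the family of counting learners can achieve.

The closest lower bound that we know is due to Beygelzimer et al. (2019). It applies to bandit learners that ignore the rounds in which they guess wrongly. There the label is withheld on every mistake, whereas here it is always revealed. Foster et al. (2018) study online algorithms that store only an additive statistic of the data, where each summand may depend on the learner's prediction. Our result exhibits a natural additive statistic, with summands that do not depend on the prediction, which suffices for two classes and fails for three. Space lower bounds for learning (e.g., Raz, 2016; Dagan et al., 2019) limit the number of bits stored. They do not apply directly to counting learners, which store $nK$ numbers of unlimited precision.

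Our proof uses the hyperbolic cosine potential from balancing games (Spencer, 1977, 1994) and the plank theorem of Ball (1991). Lemma 8 is a variant of the generalized Sauer lemma of Haussler and Long (1995). The choice of an extremal set of coordinates in Lemma 9 is similar in spirit to density arguments in communication complexity (Göös et al., 2016).

## 3. Many-Class Learning by Counting

We first fix the learning problem, then define the learners, and then state the main result.

### 3.1 Indices, Margins, and Mistakes

There are $n$ features and $K$ classes, and we write $[K]=\{1,\dots,K\}$. An instance is a nonnegative vector $x\in\mathbb R^n$ with $\|x\|_2=1$, together with a class $y\in[K]$. An index is a nonnegative $n\times K$ matrix $U$ with columns $U_1,\dots,U_K$. It gives class $c$ the score $\langle U_c,x\rangle$. The outdegree of a feature is the number of nonzero entries in its row.

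An index $U$ *separates* a sequence of instances *with margin* $\gamma>0$ if its Frobenius norm $\|U\|_F$ is at most 1 and
$$\langle U_y,x\rangle\ge\langle U_c,x\rangle+\gamma$$
for every instance $(x,y)$ in the sequence and every $c\ne y$.

In each round, the learner sees $x$, outputs a list of at most $k$ classes, and then sees $y$. It makes a mistake if $y$ is not in the list. Ordinary classification is the case $k=1$. Learners are deterministic unless stated otherwise, and may know $n$, $K$, and $\gamma$.

### 3.2 Counting Learners

```
Initially N_c = 0 and t_c = 0 for each class c.
Repeat
  1. Receive x.
  2. Output a list of at most k classes, as any function of (N, t, x).
  3. Receive the true class y.
  4. If an update condition, any function of (N, t, x, y), holds:
       4.1  N_y <- N_y + x
       4.2  t_y <- t_y + 1
```

Figure 1: A counting learner. Steps 4.1 and 4.2 are fixed. The prediction rule and the update condition are arbitrary.

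Figure 1 defines the family. We call $(N,t)$ the *count table*. FF predicts with the weights
$$w_{f,c}=\frac{N_c[f]}{\sum_{c'}N_{c'}[f]},$$
taken to be zero for a feature that has not been counted. It updates when the score of the true class exceeds the best other score by at most a threshold $\delta_m\ge0$. It also drops an edge, and resets its count, when the weight falls below $w_{min}$. With $w_{min}=0$ and all feature ratings equal to 1, FF is a counting learner. So are multinomial naive Bayes and centroid classifiers, whether trained on all instances or only on errors. The two-class perceptron is the counting learner that predicts with $N_1-N_2$.

Our lower bound holds for a larger family. An *augmented* counting learner also knows the round number and has $n$ bits of scratch memory. It may consult both in steps 2 and 4, and may rewrite the scratch memory arbitrarily after each round.

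### 3.3 Mistake Complexity of Counting

**Theorem 1** *Let $1\le k<K/2$ and $r=\lceil K/2\rceil-k$. Suppose that $0<\gamma\le K^{-108K/r}$ and $n\ge1/\gamma$. For every augmented counting learner with list size $k$, there is a sequence of at least*
$$(1/\gamma)^{\,rn/(600K^3)}$$
*instances on each of which the learner errs. The sequence is separated with margin $\gamma$ by an index in which every feature has outdegree at most 1. Moreover, there is a threshold $\tau\ge0$ such that this index always gives the true class a score of at least $\tau+\gamma$, and every other class a score of at most $\tau$.*

The proof is in the appendices, where we have not tried to optimize the constants. The condition on $\gamma$ does not involve $n$. We may therefore fix $\gamma$ and let $n$ grow: the perceptron's bound stays constant, while the bound for counting grows exponentially. By the last assertion of the theorem, the hard sequences are even separable in the one-versus-rest sense.

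Just below the threshold, where $r=1$, the margin is exponentially small in $K\log K$. For $k\le(\frac12-\varepsilon)K$ it is polynomial in $1/K$. When classes abound, it depends on $k$ alone.

**Corollary 2** *Let $K\ge3k$, $\gamma\le(3k)^{-648}$, and $n\ge1/\gamma$. Every augmented counting learner with list size $k$ makes at least $(1/\gamma)^{n/(32400k^2)}$ mistakes on some sequence separated with margin $\gamma$.*

**Proof** Present only the first $3k$ classes, and remove all others from the learner's lists. Apply Theorem 1 with $3k$ classes, for which $r\ge k/2$. Give the remaining classes no edges, so that they score $0\le\tau$. ■

The margin does have to shrink polynomially with $k$. The columns of $U$ for any two classes that occur are at distance at least $\gamma$, so all but one of these columns have norm at least $\gamma/2$. Hence at most $1+4/\gamma^2$ classes occur, and a learner with a list of that size can simply output every class it has seen.

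## 4. Counting Algorithms

We next show that the threshold $K/2$ and the form of the bound in Theorem 1 are the right ones. We then return to FF.

### 4.1 Pairing the Classes

Divide the classes into fixed pairs, leaving one class over if $K$ is odd. The *pairing learner* lists, from each pair, the class $c$ with the larger value of $\langle N_c,x\rangle$, breaking ties arbitrarily. It also lists the leftover class. It updates exactly when it errs. Since a class can only lose to its partner, the true class again identifies the rival, and the argument of Novikoff (1962) applies.

**Theorem 3** *The pairing learner outputs $\lceil K/2\rceil$ classes, and makes at most $2/\gamma^2$ mistakes on any sequence separated with margin $\gamma$.*

**Proof** With sums taken over the pairs $\{a,b\}$, let
$$P=\sum\|N_a-N_b\|_2^2,\qquad Q=\sum\langle N_a-N_b,\,U_a-U_b\rangle.$$
On a mistake, the true class $y$ and its partner $y'$ satisfy $\langle N_y-N_{y'},x\rangle\le0$. So the update increases $P$ by at most 1, and it increases $Q$ by at least $\gamma$. Also $\sum\|U_a-U_b\|_2^2\le2$. After $T$ mistakes, the Cauchy–Schwarz inequality gives $T\gamma\le Q\le\sqrt{2P}\le\sqrt{2T}$. ■

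### 4.2 Ignoring the Sums

**Lemma 4** *Some counting learner with $k=1$ makes at most $(1+4/\gamma)^{nK}$ mistakes on any sequence separated with margin $\gamma$.*

**Proof** By the usual volume argument, the Frobenius unit ball has a $\gamma/2$-net $W^{(0)},W^{(1)},\dots$ with at most $(1+4/\gamma)^{nK}$ elements. Update on mistakes only, and predict with $W^{(i)}$, where $i=\sum_c t_c$. A matrix within $\gamma/2$ of $U$ changes each difference of two scores by at most $\sqrt2\,\gamma/2<\gamma$. Once such a matrix is reached, no further mistake occurs. ■

This learner never looks at $N$. By Theorem 1, for fixed $K$ and $k<K/2$, the best possible use of $N$ improves only the constant in the exponent.

### 4.3 FF on Six Instances

The sequences of Theorem 1 are tailored to the learner. For FF there is a small explicit example. Take three classes and six features $f_1,f_2,f_3,h_1,h_2,h_3$. For each ordered pair $y\ne c$, let $x_{yc}$ be the instance of class $y$ whose nonzero values are
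$$f_y=2,\qquad f_c=3,\qquad h_y=1/20.$$
The six vectors have equal norms. Normalizing them changes neither the weights of FF nor the signs of its margins, so we omit that step. The index that connects each $h_y$ to $y$ classifies all six correctly. Below, the feature ratings are 1 and all edges take part in scoring.

**Lemma 5** *(a) With $w_{min}=0$, FF never reaches an index that ranks the true class strictly first on all six instances, whatever the order of presentation and the update condition. (b) Let $w_{min}\le0.1$ and $\delta_m\ge0$, and present $x_{12},x_{23},x_{31},x_{21},x_{32},x_{13}$ cyclically. Then FF does not rank the true class strictly first in any round.*

**Proof** Put $\alpha_{ab}=w_{f_a,a}-w_{f_a,b}$. On $x_{yc}$, the scores of $y$ and $c$ satisfy
$$s_y-s_c\le\tfrac1{20}+2\alpha_{yc}-3\alpha_{cy}.\tag{1}$$
Let $\mu_{ab}$ be the number of updates made so far on $x_{ab}$.

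(a) Before the first update, all scores are zero. Afterwards, the numbers $O_a=\sum_b\mu_{ab}$ and $I_a=\sum_b\mu_{ba}$ have the same positive total, so some $a$ has $O_a\ge I_a$ and $O_a>0$. Then $w_{f_a,a}=2O_a/(2O_a+3I_a)\ge2/5$, and one of the other two weights of $f_a$ is at most $3/10$. Thus the largest of the six values $\alpha_{ab}$, say $\alpha_{cy}$, is at least $1/10$. For this pair, the right side of (1) is at most $1/20-\alpha_{cy}<0$.

(b) Suppose inductively that every round so far caused an update and that no edge was dropped. Consider $x_{yc}$ after $j$ complete passes, and let $o$ be the third class. Set $\eta=0$ for the first three instances of a pass, and $\eta=1$ for the last three. Then
$$\mu_{yc}=j,\qquad\mu_{yo}=\mu_{cy}=\mu_{oc}=j+\eta,\qquad\mu_{co},\mu_{oy}\ge j.$$
If $j=\eta=0$, class $y$ has no edges and scores zero. Otherwise,
$$\alpha_{yc}=\frac{j-\eta}{7j+5\eta+3\mu_{oy}}\le\frac1{10},\qquad
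\alpha_{cy}=\frac{2\mu_{co}-j+2\eta}{2\mu_{co}+8j+5\eta}\ge\frac1{10},$$
and the right side of (1) is negative. In both cases FF updates. After the update, each $f_a$ has total count at most $10(j+1)$, and each of its nonzero counts is at least $\max(2,3j)$. Its nonzero weights are therefore at least $0.15$. Those of $h_a$ equal 1. So no edge is dropped. ■

A better reading of the counts would solve this example at once. Theorem 1 says that every reading has hard examples of its own.

## 5. Why the Threshold Is One Half

The adversary keeps the count table uninformative by holding the relevant part of every $N_c$ close to a multiple of the all-ones vector. Each class accumulates some deviation from that vector, and the adversary adds a correction to the next instance to reduce it. The difficulty is that the correction is credited to whichever class turns out to be true. The learner sees the instance, and can protect up to $k$ classes from the correction by listing them.

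The adversary therefore needs one correction that suits at least $k+1$ classes. The plank theorem supplies a direction that is far from orthogonal to the needs of all $K$ classes. Either this direction or its opposite suits at least $\lceil K/2\rceil$ of them. This is enough precisely when $k<K/2$.

The number of deviation patterns that can then arise does not depend on $\gamma$, while the number of distinguishable target indices grows as $\gamma$ shrinks. We show that the predictions made from any one table are adequate for only a tiny fraction of the targets. Some target is then served by none of the tables reachable within the time bound.

The argument also covers learners that use fresh random bits in each round, provided the adversary can see their memory. Replace each random list by the $k$ classes most likely to appear in it. Any other class appears with probability at most $k/(k+1)$. The proof allows any update decision and any rewriting of the scratch memory, so the expected number of mistakes is at least $1/(k+1)$ times the bound of Theorem 1.

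## 6. Conclusions

We asked whether a many-class learner must record the rival when it errs. Class sums suffice to discard half of the classes at the perceptron's rate. To discard even one more, in the worst case and at small margins, they are of little more use than exhaustive search. A guarantee for FF without edge dropping, or for any other counting method, must therefore rest on more than separability with some constant margin, even by a very sparse index.

Several cases remain open. The instances in Theorem 1 are dense and are presented in adversarial order, and we do not know what happens when each instance has only a bounded number of active Boolean features. We do not know whether a margin polynomial in $1/K$ suffices for the lower bound when $r=1$. Updates that forget, such as edge dropping or the moving averages of Madani and Huang (2008), are outside the scope of Theorem 1, although Lemma 5 settles the matter for FF.

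## Appendix A. Keeping the Counts Flat

Throughout the appendices we assume the hypotheses of Theorem 1. Thus $K\ge3$ and $1\le r<K/2$. Set
$$s=\lceil K/2\rceil,\qquad A=2K+1,\qquad M=\lfloor\gamma^{-1/3}\rfloor,\qquad m=\Big\lfloor\frac{n-4}{2K}\Big\rfloor.$$
Since $M\ge\gamma^{-1/3}/2$, the hypotheses give
$$M\ge K^{35K/r}\ge K^{70},\qquad M\ge\gamma^{-1/4},\qquad n\ge M^3,\qquad m\ge\frac n{3K}.\tag{2}$$

Let $\lambda=1/(4A^2)$ and $\Phi(z)=\sum_{j=1}^m\cosh(\lambda z_j)$. Call $z\in\mathbb Z^m$ *flat* if $\Phi(z)\le4m$. The zero vector is flat.

**Lemma 6** *There are at most $K^{8m}$ flat vectors.*

**Proof** Since $\cosh a\ge|a|$, a flat vector has $\|z\|_1\le Bm$, where $B=16A^2$. The number of such vectors is at most
$$\sum_{z\in\mathbb Z^m}e^{m-\|z\|_1/B}\le\big(e(1+2B)\big)^m\le(90A^2)^m.$$
Finally, $A\le7K/3$ gives $90A^2\le490K^2\le K^8$. ■

We use the following case of the plank theorem (Ball, 1991, Theorem 2). Given at most $K$ linear functionals $\phi_i$ of norm 1 on a finite-dimensional real normed space, there is a point $\xi$ in the unit ball with $|\phi_i(\xi)|\ge1/K$ for every $i$.

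**Lemma 7** *For any flat vectors $z_1,\dots,z_K$, there are a set $S$ of $s$ classes and a vector $v\in\mathbb Z^m$ with $\|v\|_\infty\le2K$, such that $z_c+v+q$ is flat for every $c\in S$ and every $q\in\{-1,1\}^m$.*

**Proof** Let $G_c=(\sinh(\lambda z_{c,j}))_{j\le m}$. Apply the plank theorem in $\ell_\infty^m$ to the functionals $G_c/\|G_c\|_1$ with $G_c\ne0$. We obtain $\xi\in[-1,1]^m$ with $|\langle G_c,\xi\rangle|\ge\|G_c\|_1/K$ for all $c$. After replacing $\xi$ by $-\xi$ if necessary, there is a set $S$ of $s$ classes with $\langle G_c,\xi\rangle\le-\|G_c\|_1/K$.

Let $v$ be $2K\xi$ with each coordinate rounded to a nearest integer. Fix $c\in S$ and $q$, and put $u=v+q$. Then $\|u\|_\infty\le A$ and
$$\langle G_c,u\rangle\le\big(-2+\tfrac12+1\big)\|G_c\|_1=-\tfrac12\|G_c\|_1.$$

For $|h|\le1/2$ we have $\cosh(a+h)\le2\cosh a$. Taylor's theorem then gives
$$\cosh(a+h)\le\cosh a+h\sinh a+h^2\cosh a.$$
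Both bounds apply with $h=\lambda u_j$.

If $\Phi(z_c)\le2m$, the first bound gives $\Phi(z_c+u)\le4m$. Otherwise, $|\sinh a|\ge\cosh a-1$ gives $\|G_c\|_1\ge\Phi(z_c)-m\ge\Phi(z_c)/2$. The second bound then gives
$$\Phi(z_c+u)\le\Phi(z_c)-\tfrac\lambda4\Phi(z_c)+\lambda^2A^2\Phi(z_c)=\Phi(z_c)\le4m.\qquad■$$

## Appendix B. One Prediction Rule Serves Few Indices

### B.1 The Instances and the Targets

We use $Km$ *core* features and $Km$ *offset* features, each family indexed by the pairs $(c,j)\in[K]\times[m]$. We also use four *padding* features. Any remaining features are always zero.

For $u\in\mathbb Z^m$ with $\|u\|_\infty\le A$ and $b\in\{0,\dots,20AM\}^K$, define $x(u,b)$ as follows. Core feature $(c,j)$ has raw value $A+u_j$, and offset feature $(c,j)$ has raw value $b_c$. The squares of these values sum to at most
$$\rho^2:=404KmA^2M^2.$$
By Lagrange's four-square theorem, we can give the padding features nonnegative integer values that bring the sum to exactly $\rho^2$. Fix one such choice for each $(u,b)$. Dividing all raw values by $\rho$ gives the nonnegative unit vector $x(u,b)$.

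A *target* is a tuple $\theta=(\theta_1,\dots,\theta_K)$ with each $\theta_c\in[M]^m$. Its index $U^\theta$ connects core feature $(c,j)$ to class $c$ with weight $\theta_{c,j}$, and offset feature $(c,j)$ to class $c$ with weight $1/10$. It has no other edges, so all outdegrees are at most 1. On the raw values, class $c$ scores
$$\sigma_c=\langle\theta_c,A\mathbf 1+u\rangle+\frac{mb_c}{10}.$$
The first term lies in $[0,Z]$, where $Z=2AMm$. We say that $\theta$ *assigns* class $y$ to $x(u,b)$ if
$$\sigma_y\ge Z+\frac m5\qquad\text{and}\qquad\sigma_c\le Z+\frac m{10}\quad\text{for all }c\ne y.$$

We have $\|U^\theta\|_F^2\le1.01KmM^2$. After normalizing both the index and the instance, the gap between these two levels is
$$\frac{m/10}{\rho\,\|U^\theta\|_F}\ge\frac1{202KAM^2}\ge M^{-3}\ge\gamma.$$
Thus any sequence whose classes are all assigned by one target has the separation properties claimed in Theorem 1, with $\tau=(Z+m/10)/(\rho\|U^\theta\|_F)$.

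### B.2 Large Sets Are Wide

For a finite nonempty set $D\subset\mathbb R^\ell$, let $\omega(D)=E_q\max_{d\in D}\langle d,q\rangle$, where $q$ is uniform in $\{-1,1\}^\ell$. Translating $D$ does not change $\omega(D)$.

**Lemma 8** *Every nonempty $D\subseteq[M]^\ell$ satisfies $|D|\le2^\ell M^{2\omega(D)}$.*

**Proof** We use induction on $\ell$. For $\ell=0$, both sides equal 1. For $\ell\ge1$, split $D$ into slices $D_a=\{d:(d,a)\in D\}$. Take nonempty slices with $a\ge a'$. Using the first when $q_\ell=1$ and the second when $q_\ell=-1$ shows that
$$2\omega(D)\ge\omega(D_a)+\omega(D_{a'})+a-a'.$$
In particular, $\omega(D)\ge\omega(D_a)$. If some slice contains at least half of $D$, the claim follows from the induction hypothesis for that slice.

Otherwise, the two largest slices $D_a$ and $D_{a'}$, with $a>a'$, each have at least $|D|/(2M)$ elements. The geometric mean of their two inductive bounds gives
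$$\frac{|D|}{2M}\le2^{\ell-1}M^{\omega(D_a)+\omega(D_{a'})}\le2^{\ell-1}M^{2\omega(D)-1}.\qquad■$$

### B.3 Counting the Targets That a Rule Serves

Fix a set $S$ of $s$ classes and a vector $v\in\mathbb Z^m$ with $\|v\|_\infty\le2K$. Let $L$ be any rule that maps each pair
$$(q,b)\in\{-1,1\}^m\times\{0,\dots,20AM\}^K$$
to a list of at most $k$ classes. We say that $L$ *serves* $\theta$ if, whenever $\theta$ assigns a class $y\in S$ to $x(v+q,b)$, we have $y\in L(q,b)$.

**Lemma 9** *The rule $L$ serves at most a fraction $(4/\sqrt M)^{mr}$ of all targets.*

**Proof** Let $H$ be the set of targets served, which we may assume is nonempty. For $J\subseteq S$, let $H_J=\{(\theta_c)_{c\in J}:\theta\in H\}$, so that $|H_\emptyset|=1$. Put
$$V_0=(2\sqrt M)^m,\qquad V=(4\sqrt M)^m\le M^m.$$
Choose $J\subseteq S$ to maximize $|H_J|/V^{|J|}$. We will show that $|J|\le k$. This suffices, because then
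$$\frac{|H|}{M^{mK}}\le\frac{|H_S|}{M^{ms}}\le\frac{V^{s-|J|}\,|H_J|}{M^{ms}}\le\Big(\frac V{M^m}\Big)^{s-|J|}\le\Big(\frac4{\sqrt M}\Big)^{mr}.$$
Assume that $J$ is nonempty. We construct a single instance to which members of $H$ assign every class in $J$.

*Step 1: a point with many neighbors.* Put $p=A\mathbf 1+v$. For $\theta\in H_J$ and $c\in J$, define
$$D_c(\theta)=\big\{\theta'_c-\theta_c:\ \theta'\in H_J\text{ agrees with }\theta\text{ on }J\setminus\{c\},\ \langle\theta'_c-\theta_c,p\rangle\ge0\big\}.$$
Call $\theta$ *poor for $c$* if $|D_c(\theta)|\le V_0$.

Group the elements of $H_J$ by their restriction to $J\setminus\{c\}$. If a group contains elements that are poor for $c$, take the one among them, $\theta$, with the smallest value of $\langle\theta_c,p\rangle$. Every poor element of the group contributes a distinct vector to $D_c(\theta)$. So the group contains at most $V_0$ poor elements.

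By the choice of $J$, the number of groups is $|H_{J\setminus\{c\}}|\le|H_J|/V$. Hence the number of elements that are poor for some class is at most $K2^{-m}|H_J|<|H_J|$. Fix an element $\theta\in H_J$ that is poor for no class.

*Step 2: a common sign vector.* Each $D_c(\theta)$ is a translate of a subset of $[M]^m$, and has more than $2^mM^{m/2}$ elements. By Lemma 8, $\omega(D_c(\theta))>m/4$.

The bounded differences inequality (McDiarmid, 1989) states the following. If changing any one of $m$ independent inputs changes $F$ by at most $\Delta$, then $\Pr[F\le EF-a]\le\exp(-2a^2/(m\Delta^2))$ for $a>0$. Apply it to $F(q)=\max_{d\in D_c(\theta)}\langle d,q\rangle$, with $\Delta=2M$ and $a=m/20$. We obtain
$$\Pr\big[F(q)<m/5\big]\le\exp\Big(-\frac m{800M^2}\Big)\le\frac1K,$$
where the last step uses $m\ge M^3/(3K)$ and $M\ge K^{70}$. Since $|J|\le s<K$, some $q$ avoids all $|J|$ of these events. Fix this $q$. For each $c\in J$, choose $d_c\in D_c(\theta)$ with $\langle d_c,q\rangle\ge m/5$. As $\langle d_c,p\rangle\ge0$, we have
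$$\langle d_c,p+q\rangle\ge m/5.\tag{3}$$

*Step 3: the offsets.* Set $b_c=0$ for $c\notin J$, and
$$b_c=\Big\lceil\frac{10}m\big(Z-\langle\theta_c,p+q\rangle\big)\Big\rceil\quad\text{for }c\in J.$$
These integers lie in $[0,20AM]$. On $x(v+q,b)$, a class $c\in J$ with weights $\theta_c$ scores between $Z$ and $Z+m/10$. A class outside $J$ scores at most $Z$ under every target.

Now fix $y\in J$, and replace $\theta_y$ by $\theta_y+d_y$. The result lies in $H_J$, so it extends to a target in $H$. Under this target, class $y$ scores at least $Z+m/5$ by (3), and every other class scores at most $Z+m/10$. So this target assigns $y$ to $x(v+q,b)$. It is served by $L$, and therefore $y\in L(q,b)$. The pair $(q,b)$ does not depend on $y$. Thus $J\subseteq L(q,b)$, and $|J|\le k$. ■

## Appendix C. Proof of Theorem 1

Fix an augmented counting learner, and set
$$\Lambda=M^{mr/8},\qquad T=\big\lfloor\Lambda^{1/(6K^2)}\big\rfloor.$$

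*Configurations.* We present only instances of the form $x(u,b)$. Before any of the first $T$ rounds, the learner's state is determined by the round number, the scratch memory, and the following data for each class $c$:

1. the number $t_c<T$ of counted instances of class $c$;
2. the sum $z_c$ of the vectors $u$ of those instances;
3. the sums, over those instances, of each of $b_1,\dots,b_K$ and of each of the four raw padding values. These are $K+4$ integers in $[0,\rho(T-1)]$.

Indeed, the entry of $N_c$ at any core feature $(c',j)$ is $(At_c+z_{c,j})/\rho$, and item 3 gives its other entries.

Call any collection of such data, including the round number and the scratch memory, a *flat configuration* if all the $z_c$ are flat. By Lemma 6, the number of flat configurations is at most
$$2^nK^{8Km}(\rho T)^{1+K(K+5)}<2^nK^{8Km}(\rho T)^{3K^2}.$$

For each flat configuration, fix $S$ and $v$ as in Lemma 7. Let $L(q,b)$ be the list that the learner outputs on $x(v+q,b)$ in that configuration. If the configuration is not a possible state of the learner, let $L$ be empty.

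*Choosing the target.* Note that $(4/\sqrt M)^{mr}=4^{mr}\Lambda^{-4}$. By Lemma 9, the fraction of targets served by the rule of at least one flat configuration is less than
$$2^n\cdot\big(4^{mr}K^{8Km}\big)\cdot(\rho T)^{3K^2}\cdot\Lambda^{-4}.\tag{4}$$
We bound the first three factors using (2), which gives $\Lambda\ge K^{35Km/8}$.

- Since $n\le3Km$, we have $2^n\le\Lambda$.
- Since $4^r\le2^K\le K^{3K/4}$, we have $4^{mr}K^{8Km}\le K^{35Km/4}\le\Lambda^2$.
- We have $\rho^2\le202nA^2M^2\le nM^3\le n^2$. Also $\Lambda^{1/(6K^2)}\ge M^{n/(144K^3)}\ge M^{\sqrt n}\ge n$. So both $\rho$ and $T$ are at most $\Lambda^{1/(6K^2)}$, and $(\rho T)^{3K^2}\le\Lambda$.

Thus (4) is at most 1, and the fraction is strictly less than 1. Fix a target $\theta$ that is served by the rule of no flat configuration.

*Choosing the sequence.* The initial configuration is flat. Suppose that the configuration before one of the first $T$ rounds is flat, and let $S$, $v$, and $L$ be as fixed for it. Since $L$ does not serve $\theta$, there are $q$, $b$, and $y\in S$ such that $\theta$ assigns $y$ to $x(v+q,b)$ and $y\notin L(q,b)$. Present this instance with class $y$. The learner errs.

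If the learner does not count the instance, no $z_c$ changes. If it does, only $z_y$ changes. It becomes $z_y+v+q$, which is flat by Lemma 7. In either case, and however the scratch memory is rewritten, all the $z_c$ remain flat.

The learner therefore errs in all $T$ rounds. Every class in the sequence is assigned by $\theta$, so Section B.1 supplies the required index and threshold. Finally, by (2),
$$T\ge\big\lfloor M^{rn/(144K^3)}\big\rfloor\ge\big\lfloor(1/\gamma)^{rn/(576K^3)}\big\rfloor\ge(1/\gamma)^{rn/(600K^3)}.\qquad■$$
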